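\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ere}{\mathcal{E}_{\mathsf{re}}}
\newcommand{\Eag}{\mathcal{E}_{\mathsf{ag}}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\bbar}{\overline{b}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}

\begin{document}

\begin{center}
{\bf\LARGE How many hypotheses can be learned\\[4pt] from strongly mixing data?}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
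\end{center}

\begin{abstract}
A learner sees $n$ consecutive examples from a stationary $\alpha$-mixing process and must compete with the best of $N$ classifiers. Independent or $\beta$-mixing data allow $N=e^{o(n)}$, whereas under the condition $\alpha(m)\le m^{-\gamma}$ the union bound only allows $N=o(n^{\gamma})$. We show that neither is the right answer. For logarithmic, polynomial and quasi-polynomial mixing rates, the critical class size is, to first order in its logarithm, the product of the reciprocals of the mixing bounds at the lags $1,2,4,\ldots$ up to $n$. Below this size, empirical errors converge uniformly. Above it, there is a class for which no learner improves on random guessing, even without label noise. For polynomial mixing, the sample complexity at fixed accuracy is therefore $2^{(1+o(1))\sqrt{2\log_2 N/\gamma}}$. We also find the exact exponent of the minimax error below the threshold, in both the realizable and the agnostic setting. The main tool, which replaces the union bound, is an inequality on how much two distant parts of the sample can both reveal about a data-dependent hypothesis.
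\end{abstract}

\section{Introduction}

The most basic guarantee in learning theory concerns a finite class: on the order of $\log N$ independent examples suffice to compete with the best of $N$ hypotheses at any fixed accuracy~\cite{VC71,BEHW87}. Bounds based on description length and covering numbers are built on it, as is the control of maxima in high-dimensional statistics.

For time series, the guarantee extends well under $\beta$-mixing. Separated observations can then be coupled with independent copies~\cite{Berbee79}, and a single coupling serves all hypotheses~\cite{ND93,Yu94,DMR95,MR08}. Keeping every $g$-th observation shows that the expected largest deviation among $N$ bounded functions is at most of order $\sqrt{g\log(2N)/n}+\beta(g)$. Hence $\log N=o(n)$ suffices, however slowly $\beta$ decays.

Rosenblatt's strong mixing, or $\alpha$-mixing~\cite{Rosenblatt56}, is the weakest of the classical mixing conditions, and it provides no such coupling. The standard approach is to prove a tail bound for one function and sum it over the class. This works well when $\alpha$ decays exponentially in a power of the lag~\cite{MM96,SC09,MPR09,MPR11,HS14}. Under polynomial decay one has consistency of support vector machines~\cite{SHS09} and empirical process theory for classes with polynomial bracketing numbers~\cite{AP94}; see also~\cite{LT26} for recent median-of-means bounds under $\alpha$-mixing. But if $\alpha(m)\le m^{-\gamma}$, the Fuk--Nagaev inequality~\cite{Rio17} bounds the probability of a fixed deviation only by $O(n^{-\gamma})$, and processes that hold their value for heavy-tailed durations attain this order. The union bound therefore stops at $N=o(n^\gamma)$. To our knowledge, the true limit, somewhere between polynomial and exponential in $n$, has not been determined.

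In this paper we determine it. The union bound uses the mixing condition at a single lag, of order $n$, and gains a factor of about $1/\alpha(n)$. We show that such a factor can be gained at \emph{every} dyadic lag, that these factors multiply, and that no learner can gain more.

\subsection*{Contributions and organization}
We prove two main results.
\begin{itemize}
\item Theorem~\ref{thm:threshold} gives a sharp threshold for the class size. When $\alpha(m)\le m^{-\gamma}$, it lies at $N=n^{(\gamma/2+o(1))\log_2 n}$. Empirical risk minimization succeeds below the threshold, and all learners fail above it.
\item Theorem~\ref{thm:exponent} gives the minimax error below the threshold for polynomial mixing. If $\log N$ is a fraction $\theta$ of its critical value, the exponent of the rate is proportional to $\sqrt{1-\theta}$.
\end{itemize}
Both follow from two finite-sample statements. Proposition~\ref{prop:upper} is a maximal inequality. Its proof follows the posterior probability of the worst hypothesis along a binary tree of time blocks. Proposition~\ref{prop:lower} constructs processes in which useless features imitate the best one during random time intervals of all lengths.

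Section~\ref{sec:setup} states the problem and Section~\ref{sec:method} describes the learners. The results appear in Section~\ref{sec:results} and are proved in Section~\ref{sec:proofs}. Three standard auxiliary facts are proved in the appendix.

\subsection*{Notation}
We write $[n]=\{1,\ldots,n\}$, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. Logarithms without a base are natural. The letter $C$ denotes a positive constant that may change between occurrences and is universal unless we say otherwise. For $\sigma$-fields $\cA$ and $\cB$, set
\[
\alpha(\cA,\cB)=\sup_{A\in\cA,\,B\in\cB}|\PP(A\cap B)-\PP(A)\PP(B)|.
\]
By integrating over level sets, this also bounds $|\cov(F,G)|$ for $[0,1]$-valued $F$ and $G$ that are $\cA$- and $\cB$-measurable. The maximal correlation $\rho(\cA,\cB)$ is the supremum of $\cov(F,G)$ over real $F$ and $G$ with this measurability and variance at most one. In particular $\alpha\le\rho/4$.

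\section{Background and problem formulation}\label{sec:setup}

We first describe the processes that we allow and then the quantities that we bound.

\subsection{Model for the data}
Let $(Z_t)_{t\in\mathbb Z}$ be a stationary process with values in an arbitrary measurable space, and let
\[
\alpha(m)=\alpha\big(\sigma(Z_t:t\le0),\,\sigma(Z_t:t\ge m)\big).
\]
A \emph{rate} is a nondecreasing function $b:[1,\infty)\to[0,\infty)$. The process \emph{has rate $b$} if $\alpha(m)\le e^{-b(m)}$ for all $m\ge1$. Our results are expressed through
\begin{equation}\label{eq:Lambda}
\Lambda(n)=\sum_{j\ge0:\;2^j\le n}b(2^j).
\end{equation}
Call a rate \emph{slow} if $b(u)\to\infty$ and $b(u^2)=O(b(u))$ as $u\to\infty$. The following rates are slow.
\begin{enumerate}
\item \textbf{Logarithmic mixing:} for $\alpha(m)\le(\log(em))^{-\gamma}$ with $\gamma>0$, we have $\Lambda(n)\sim\gamma\log_2n\cdot\log\log n$.
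\item \textbf{Polynomial mixing:} for $\alpha(m)\le m^{-\gamma}$ with $\gamma>0$, we have $\Lambda(n)\sim\frac{\gamma}{2}\log_2n\cdot\log n$.
\item \textbf{Quasi-polynomial mixing:} for $\alpha(m)\le e^{-(\log m)^\gamma}$ with $\gamma>1$, we have $\Lambda(n)\sim\frac1{1+\gamma}\log_2n\cdot(\log n)^\gamma$.
\end{enumerate}

\subsection{Uniform convergence and learning}
Write $Pf=\EE f(Z_0)$ and $P_nf=\frac1n\sum_{t=1}^nf(Z_t)$. For a given rate $b$, define
\[
\cU(n,N)=\sup\ \EE\max_{f\in\cF}|P_nf-Pf|,
\]
where the supremum is over all processes with rate $b$ and all classes $\cF$ of at most $N$ measurable functions with values in $[0,1]$.

In classification, $Z_t=(X_t,Y_t)$ with $Y_t\in\{\pm1\}$. A fixed classifier $h$ has error $\err(h)=\PP(h(X_0)\ne Y_0)$, and its excess error over a class $\cH$ is $\exc(h)=\err(h)-\min_{h'\in\cH}\err(h')$. The process is \emph{realizable} if this minimum is zero. A learner maps $Z_1,\ldots,Z_n$ to a classifier $\hhat$. It may be randomized, and $\hhat$ need not belong to $\cH$.

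Let $\Eag(n,N)$ be the infimum of those $\epsilon$ for which every class of at most $N$ classifiers has a learner with $\PP(\exc(\hhat)>\epsilon)\le1/4$ under all processes with rate $b$. Define $\Ere(n,N)$ in the same way using only realizable processes.

\section{Methodology}\label{sec:method}

Two familiar learners attain our upper bounds.

\subsection{Empirical risk minimization}
This learner returns a member of $\cH$ with the fewest mistakes on the sample, and needs no knowledge of the rate. Its excess error is at most twice the largest deviation of an empirical error from its mean. Markov's inequality gives
\[
\Ere(n,N)\le\Eag(n,N)\le8\,\cU(n,N).
\]

\subsection{Median of blocks}
Given a block length $\ell$, form the separated blocks
\begin{equation}\label{eq:blocks}
I_k=\{(2k-2)\ell+1,\ldots,(2k-1)\ell\},\qquad k=1,\ldots,n':=\lfloor n/(2\ell)\rfloor.
\end{equation}
This learner computes the empirical error of each $h\in\cH$ on each block and returns an $h$ for which the median of these errors is smallest. We use it for the agnostic exponent in Theorem~\ref{thm:exponent}, with $\ell$ chosen from $n$, $N$ and $\gamma$.

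\section{Main results}\label{sec:results}

In both theorems the rate is fixed, $N$ depends on $n$, and $n\to\infty$. The first locates the critical class size at $e^{\Lambda(n)}$.

\begin{theorem}\label{thm:threshold}
Let $b$ be a slow rate and fix $\eta\in(0,1)$.

\noindent(a) If $\log N\le(1-\eta)\Lambda(n)$, then $\cU(n,N)\to0$. Hence $\Eag(n,N)\to0$ and $\Ere(n,N)\to0$.

\noindent(b) If $\log N\ge(1+\eta)\Lambda(n)$, then $\liminf\Ere(n,N)\ge1/2$.
\end{theorem}

We make three remarks. First, inverting the threshold gives the number of examples needed for any fixed accuracy in $(0,1/2)$, in both settings. As $N\to\infty$, it satisfies
\[
\log_2n\sim\sqrt{\frac{2\log_2N}{\gamma}}\quad\text{(polynomial mixing)},\qquad
\log_2n\sim\frac{\log N}{\gamma\log\log N}\quad\text{(logarithmic mixing)}.
\]
Both sample sizes are $N^{o(1)}$, whereas the union bound asks for about $N^{1/\gamma}$ and $\exp(N^{1/\gamma})$ examples. Both also exceed every power of $\log N$. Thus hypotheses with short descriptions need not be learnable from a number of examples polynomial in the description length.

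Second, part (a) is a statement about high-dimensional means. The sample mean of a $[0,1]^N$-valued process with $\alpha(m)\le m^{-\gamma}$ is consistent in the maximum norm for $N=n^{c\log_2n}$ whenever $c<\gamma/2$. It matters here that the mixing condition concerns the whole vector process. The union bound uses it only one coordinate at a time.

Third, the hard class in part (b) consists of the $N$ coordinate functions on $\{\pm1\}^N$, and $X_t$ is uniformly distributed. Knowing the feature distribution therefore does not help. The hard processes are even $\rho$-mixing with rate $b$, so the threshold is the same under that stronger assumption.

Our second theorem describes how the error behaves below the threshold.

\begin{theorem}\label{thm:exponent}
Let $b(m)=\gamma\log m$ with $\gamma>0$, and suppose that $\log N/\Lambda(n)\to\theta\in(0,1)$. Then
\[
\Ere(n,N)=n^{-\frac{\gamma}{1+\gamma}\sqrt{1-\theta}+o(1)}
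\qquad\text{and}\qquad
\Eag(n,N)=n^{-\min\left\{\frac12,\frac{\gamma}{1+\gamma}\right\}\sqrt{1-\theta}+o(1)}.
\]
The first rate is attained by empirical risk minimization and the second by the median of blocks.
\end{theorem}

In this regime, the sample size for error $\epsilon$ therefore obeys
\[
(\log_2n)^2\sim\frac2\gamma\log_2N+\Big(\xi\log_2\frac1\epsilon\Big)^2,
\]
with $\xi=1+1/\gamma$ in the realizable setting and $\xi=\max\{2,1+1/\gamma\}$ in the agnostic setting.

The upper bounds rest on the next lemma. For a random element $\fhat$ of a finite set $\cF$ and a $\sigma$-field $\cA$, write $\pi_\cA(f)=\PP(\fhat=f\mid\cA)$.

\begin{lemma}\label{lem:overlap}
For each $f\in\cF$, let $A_f\in\cA$ and $B_f\in\cB$ be events of probability at most $p$. Then for every real $w$,
\[
\PP\Big(A_{\fhat}\text{ and }B_{\fhat}\text{ occur, and }\ \pi_{\cA\vee\cB}(\fhat)\le e^{w}\sqrt{\pi_\cA(\fhat)\,\pi_\cB(\fhat)}\Big)\le e^w\big(8\alpha(\cA,\cB)+p\big).
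\]
\end{lemma}

The bound does not involve $|\cF|$. In words, suppose the selected hypothesis behaves atypically on two distant parts of the sample. Then seeing both parts instead of one raises its posterior probability by a factor of about $1/(\alpha+p)$, in geometric mean. A posterior probability can typically grow by a factor of at most $N$ in total. Applying the lemma at all dyadic scales thus leads to the sum~\eqref{eq:Lambda}.

We end the section with the two finite-sample propositions. Neither requires the rate to be slow.

\begin{proposition}\label{prop:upper}
There is a universal constant $C$ with the following property. Let the process have rate $b$, and let $\cF$ consist of at most $N$ functions with values in $[0,1]$. Let $\epsilon\in(0,1/2]$, let $s\ge1$ be an integer, and put $\bbar=1+b(2^s)$. If
\begin{equation}\label{eq:conditions}
n\ge\frac{C\,2^s s\,\bbar^{\,2}}{\epsilon^5}
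\qquad\text{and}\qquad
\log N\le(1-\epsilon)\sum_{l=0}^{s-1}b(2^l)-C\big(s+\bbar\sqrt s\big)\log\frac1\epsilon,
\end{equation}
then $\EE\max_{f\in\cF}|P_nf-Pf|\le10\epsilon$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let the rate $b$ satisfy $1+b(8u)\le\kappa(1+b(u))$ for all $u\ge1$. Let $\eta,p,\lambda\in(0,1]$ and $\tau,L\in[n]$, with $p\lambda^2L\le1$, and put $\omega=1-(1-p)^\tau$. Let $\cH$ be the class of coordinate functions on $\{\pm1\}^N$. There are stationary processes with laws $\PP_1,\ldots,\PP_N$, realizable if $\lambda=1$, such that:

\noindent(a) Each has $\alpha(m)\le e^{-b(\max\{m-\tau+1,\,L\})}+p\,(\tau-m)_+$ for all $m\ge1$.

\noindent(b) For every learner and every $x\in(0,1)$,
\[
\frac1N\sum_{k=1}^N\PP_k\Big(\exc(\hhat)\le\frac{(1-x)\,\omega\lambda}{2}\Big)
\le\frac{(2n)^{C}}{x^2N}\exp\Big(2b(L)+(1+\eta)\sum_{j:\;L\le2^j\le16n}b(2^j)\Big),
\]
where $C$ depends only on $\kappa$ and $\eta$.
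\end{proposition}

For example, Proposition~\ref{prop:lower} applies to $\alpha(m)\le\exp(-m^{\gamma})$ with $\gamma\in(0,1)$. With $p=\lambda=\tau=L=1$, it shows that on the order of $(\log N)^{1/\gamma}$ examples are necessary. A logarithmic sample size is already insufficient at these rates.

Several ingredients of our proofs have a history. Dyadic recursions are classical for $\rho$-mixing sequences~\cite{Ibragimov75}, and Cantor-like sets of times were used for Bernstein inequalities in~\cite{MPR09,MPR11}. Bounding selection bias through information appears in~\cite{DFHPRR15,RZ16,XR17}. The difficulty of extracting common information from weakly correlated sources goes back to~\cite{GK73,Witsenhausen75}. The dimension-free covariance inequality behind Lemma~\ref{lem:overlap} is from~\cite{DP82}.

\section{Proofs}\label{sec:proofs}

We first derive the theorems from the propositions. We then prove Lemma~\ref{lem:overlap} and the propositions.

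\subsection{Proof of Theorem~\ref{thm:threshold}}
Implied constants in this subsection may depend on $b$. Iterating $b(u^2)=O(b(u))$ gives $b(n)\le(\log n)^{O(1)}$. Each term of $\Lambda(n)$ is at most $b(n)$, and about half of them are at least $b(\sqrt n)$, so $\Lambda(n)$ has order $b(n)\log n$. Consequently, both $\log n$ and $b(16n)\sqrt{\log n}$ are $o(\Lambda(n))$.

\paragraph{Part (a):} Fix a small $\epsilon>0$ and take $s=\lfloor(1-\epsilon)\log_2n\rfloor$. The first condition in~\eqref{eq:conditions} holds for large $n$. The sum in the second condition omits at most $\epsilon\log_2n+2$ terms of $\Lambda(n)$, each at most $b(n)$. The right side of that condition is therefore at least $(1-O(\epsilon)-o(1))\Lambda(n)$. For all sufficiently small $\epsilon$, Proposition~\ref{prop:upper} gives $\limsup\cU(n,N)\le10\epsilon$.

\paragraph{Part (b):} A slow rate satisfies the growth condition of Proposition~\ref{prop:lower} for some $\kappa$. Apply the proposition with $p=\lambda=\tau=L=1$ and with $\eta/2$ in place of $\eta$. The processes are realizable and have rate $b$, and $\omega=1$. For each fixed $x$, the bound in part (b) of the proposition is at most $\exp(-(\eta/2-o(1))\Lambda(n))\to0$. Hence $\Ere(n,N)\ge(1-x)/2$ for large $n$. \qed

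\subsection{Proof of Theorem~\ref{thm:exponent}}
Implied constants here may depend on $\gamma$. We use one calculation repeatedly. If $0<\sigma<\sigma'$ and $u$ runs over a geometric progression with ratio $2$ from $n^{\sigma+o(1)}$ to $n^{\sigma'+o(1)}$, then
\begin{equation}\label{eq:progression}
\sum_u\gamma\log u=\big(\sigma'^2-\sigma^2+o(1)\big)\Lambda(n).
\end{equation}

\paragraph{A bound for blocks:} Fix $\sigma\in(0,\sqrt{1-\theta})$ and a block length $\ell=n^{\sigma+o(1)}$. Consider at most $N$ properties of the data in a block, each holding with probability at most $1/4$. We claim that
\begin{equation}\label{eq:majority}
\PP\big(\text{some property holds on at least half of the blocks in~\eqref{eq:blocks}}\big)\to0.
\end{equation}
The data in successive blocks form a stationary process with rate $u\mapsto\gamma\log(\ell u)$. Apply Proposition~\ref{prop:upper} to this process and the indicators of the properties, with sample size $n'=n^{1-\sigma+o(1)}$, a small fixed $\epsilon$, and $s=\lfloor(1-\epsilon)\log_2n'\rfloor$. Since $\bbar=O(\log n)$, the first condition in~\eqref{eq:conditions} holds for large $n$. Since $\ell2^s\ge n^{1-\epsilon-o(1)}$, Eq.~\eqref{eq:progression} shows that the right side of the second condition is at least
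\[
(1-\epsilon)\big((1-\epsilon)^2-\sigma^2-o(1)\big)\Lambda(n).
\]
This exceeds $\log N$ for small $\epsilon$ and large $n$, because $\theta<1-\sigma^2$. By Markov's inequality, the probability in~\eqref{eq:majority} is eventually at most $40\epsilon$. The claim follows.

\paragraph{Realizable upper bound:} Put $\epsilon_n=n^{-\sigma\gamma/(1+\gamma)}$, $q=\lceil4/\epsilon_n\rceil$ and $g=\lceil(5/\epsilon_n)^{1/\gamma}\rceil$, and take $\ell=qg=n^{\sigma+o(1)}$. Suppose that $\err(h)>\epsilon_n$, and let $x_k$ be the probability that $h$ is correct at the times $g,2g,\ldots,kg$. Then $x_k\le(1-\epsilon_n)x_{k-1}+\alpha(g)$, so
\[
x_q\le e^{-4}+\alpha(g)/\epsilon_n\le1/4.
\]
Apply~\eqref{eq:majority} to the properties ``$h$ makes no mistake on the block'', for all such $h\in\cH$. With probability tending to one, each of these $h$ makes a mistake on the sample. The empirical risk minimizer makes none, so its error is at most $\epsilon_n$.

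\paragraph{Agnostic upper bound:} Put $\gamma_0=\min\{\gamma,1\}$, $g=\lceil n^{\sigma/(1+\gamma_0)}\rceil$ and $q=\lceil g^{\gamma_0}\rceil$, and take $\ell=2qg=n^{\sigma+o(1)}$. The empirical error of a fixed $h$ on $g$ consecutive examples has variance at most
\[
\frac1g\Big(1+2\sum_{m=1}^{g-1}m^{-\gamma_0}\Big)=O(g^{-\gamma_0}\log n).
\]
Split a block into $2q$ runs of length $g$. Apply Lemma~\ref{lem:replace} with $\phi(x)=|x-\err(h)|$ to the odd runs and to the even runs. The expected absolute deviation of the block's empirical error is then at most of order
\[
\sqrt{g^{-\gamma_0}\log n/q}+g^{-\gamma_0}=n^{-\sigma\gamma_0/(1+\gamma_0)+o(1)}.
\]
So there is an $\epsilon_n=n^{-\sigma\gamma_0/(1+\gamma_0)+o(1)}$ such that, for each $h$, this deviation exceeds $\epsilon_n$ with probability at most $1/4$. By~\eqref{eq:majority}, with probability tending to one every median is within $\epsilon_n$ of the true error. The learner then has excess error at most $2\epsilon_n$. Letting $\sigma\uparrow\sqrt{1-\theta}$ proves both upper bounds.

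\paragraph{Lower bounds:} Now fix $\sigma\in(\sqrt{1-\theta},1)$. Apply Proposition~\ref{prop:lower} to the rate $\tilde b$ defined by $e^{-\tilde b(u)}=(2u)^{-\gamma}/2$, with either of the choices
\begin{align*}
\text{(i)}\quad&\tau=\lfloor n^{\sigma/(1+\gamma)}\rfloor,\quad p=(2\tau)^{-1-\gamma},\quad L=\lfloor1/p\rfloor,\quad\lambda=1;\\
\text{(ii)}\quad&\tau=p=1,\quad L=\lfloor n^\sigma\rfloor,\quad\lambda=L^{-1/2}.
\end{align*}
In both cases $L=n^{\sigma+o(1)}$ and $L\ge\tau$, so $\max\{m-\tau+1,L\}\ge m/2$. The first term in part (a) of the proposition is thus at most $m^{-\gamma}/2$. The second term vanishes unless we are in case (i) and $m<\tau$, where it is at most $(2\tau)^{-\gamma}/2\le m^{-\gamma}/2$. Hence $\alpha(m)\le m^{-\gamma}$.

Take $x=1/2$ and $\eta$ so small that $(1+\eta)(1-\sigma^2)<\theta$. By~\eqref{eq:progression}, the bound in part (b) tends to zero, so the minimax error is at least $\omega\lambda/4$. Case (i) is realizable and has $\omega\lambda\ge p\tau/2=n^{-\sigma\gamma/(1+\gamma)+o(1)}$. This bounds both $\Ere$ and $\Eag$. Case (ii) has $\omega\lambda\ge n^{-\sigma/2}$, which bounds $\Eag$. Letting $\sigma\downarrow\sqrt{1-\theta}$ finishes the proof. \qed

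\subsection{Proof of Lemma~\ref{lem:overlap}}
Define random vectors in $\mathbb R^{\cF}$ by $U_f=\sqrt{\pi_\cA(f)}\,\mathbf 1_{A_f}$ and $V_f=\sqrt{\pi_\cB(f)}\,\mathbf 1_{B_f}$. Let $E_f$ be the event in the lemma with $\fhat$ replaced by the fixed element $f$. Since $E_f\in\cA\vee\cB$, the probability to be bounded equals
\[
\sum_f\PP(\fhat=f,\,E_f)=\EE\sum_f\pi_{\cA\vee\cB}(f)\mathbf 1_{E_f}\le e^w\,\EE\langle U,V\rangle.
\]
Both vectors lie in the Euclidean unit ball. Lemma~\ref{lem:vector} therefore gives $\EE\langle U,V\rangle\le8\alpha(\cA,\cB)+\|\EE U\|\|\EE V\|$. By the Cauchy--Schwarz inequality, $(\EE U_f)^2\le\PP(\fhat=f)\PP(A_f)$. Summing over $f$ yields $\|\EE U\|^2\le p$, and the same bound holds for $V$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}
Add the functions $1-f$ to the class. It then has at most $2N$ members, and it suffices to bound upper deviations. Write $b_l=b(2^l)$.

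\paragraph{A tree of times:} Define sets of integers by
\[
T_0=\{0\},\qquad T_{j+1}=T_j\cup\big(T_j+\max T_j+2^j\big).
\]
Thus $T_{j+1}$ consists of two translates of $T_j$ at distance $2^j$, and $\max T_j=j2^{j-1}$ by induction. Let $j_0$ be the least integer with $2^{j_0}\ge8\bbar/\epsilon^2$. Splitting $T_{j_0+s}$ repeatedly into its two halves gives a binary tree. Its nodes of \emph{height} $l\in\{0,\ldots,s\}$ are translates of $T_{j_0+l}$, and the root has height $s$. For a node $v$, set
\[
Z_v=(Z_t)_{t\in v},\qquad D_v(f)=\frac1{|v|}\sum_{t\in v}f(Z_t)-Pf.
\]
Say that $f$ is \emph{high on $v$} if $D_v(f)>\epsilon/2$.

A node $v$ of height $l<s$ is a union of $2^{j_0}$ translates of $T_l$, each starting at least $2^l$ after the previous one ends. Apply Lemma~\ref{lem:replace} to the averages of $f$ over these translates, with $\phi(x)=(x-Pf-\epsilon/4)_+$. Hoeffding's inequality for the independent copies gives
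\[
\EE\big(D_v(f)-\epsilon/4\big)_+\le\exp(-2^{j_0}\epsilon^2/8)+2e^{-b_l}\le3e^{-b_l}.
\]
Hence, for each fixed $f$,
\begin{equation}\label{eq:single}
\PP(f\text{ is high on }v)\le12e^{-b_l}/\epsilon.
\end{equation}

\paragraph{Exceptional nodes:} Let $\fhat$ maximize $D_{\mathrm{root}}$, with ties broken in a fixed order. Put $\pi_v(f)=\PP(\fhat=f\mid Z_v)$, and note that $\pi_v(\fhat)>0$ almost surely. Define
\[
w_l=\big(b_l-\log(16/\epsilon^4)\big)_+,\qquad W=\sum_{l=0}^{s-1}w_l.
\]
Let $v$ have children $u,u'$ of height $l$. Call $v$ \emph{exceptional} if $\fhat$ is high on both children and
\[
\pi_v(\fhat)\le e^{w_l}\sqrt{\pi_u(\fhat)\pi_{u'}(\fhat)}.
\]
The children are at distance at least $2^l$. Whenever $w_l>0$, Lemma~\ref{lem:overlap} and~\eqref{eq:single} give
\begin{equation}\label{eq:exceptional}
\PP(v\text{ is exceptional})\le e^{w_l}(8+12/\epsilon)e^{-b_l}\le\epsilon^3.
\end{equation}

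\paragraph{A random path:} Independently of the data, draw a uniformly random path $v_s,v_{s-1},\ldots,v_0$ from the root, where $v_l$ has height $l$. Say that it \emph{survives} if $\fhat$ is high on all of its nodes. Given the data, $D_{v_s}(\fhat),\ldots,D_{v_0}(\fhat)$ is a martingale bounded by $1$. Stopping it when it first falls to $\epsilon/2$ or below shows that $D_{\mathrm{root}}(\fhat)\le\epsilon/2+\PP(\text{survival}\mid\text{data})$. Therefore
\begin{equation}\label{eq:survival}
\PP(\text{survival})\ge\frac\epsilon2\,\PP\big(D_{\mathrm{root}}(\fhat)>\epsilon\big).
\end{equation}
We show that survival is unlikely by bounding from both sides the total gain
\[
G=\sum_{l=0}^{s-1}\log_+\frac{\pi_{v_{l+1}}(\fhat)}{\pi_{v_l}(\fhat)}.
\]

\paragraph{The gain is small:} Fix the path and abbreviate $\pi_l=\pi_{v_l}$. Since $\pi_s\le1$,
\[
e^G=\frac{\pi_s(\fhat)}{\pi_0(\fhat)}\prod_{l=0}^{s-1}\max\Big\{1,\frac{\pi_l(\fhat)}{\pi_{l+1}(\fhat)}\Big\}
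\le\frac1{\pi_0(\fhat)}\prod_{l=0}^{s-1}\Big(1+\frac{\pi_l(\fhat)}{\pi_{l+1}(\fhat)}\Big).
\]
For any nonnegative function $\Phi$, conditioning on $Z_{v_{l+1}}$ gives
\[
\EE\Big[\Phi(\fhat,Z_{v_l})\frac{\pi_l(\fhat)}{\pi_{l+1}(\fhat)}\Big]
=\EE\sum_{f:\,\pi_{l+1}(f)>0}\Phi(f,Z_{v_l})\pi_l(f)\le\EE\,\Phi(\fhat,Z_{v_l}).
\]
We can thus remove the factors of the product in the order $l=s-1,\ldots,0$, paying a factor of $2$ for each. Also $\EE[1/\pi_0(\fhat)]\le2N$. Hence $\EE e^G\le2^{s+1}N$, and with probability at least $1-\epsilon^2$,
\begin{equation}\label{eq:gain-upper}
G\le\log(2^{s+1}N/\epsilon^2).
\end{equation}

\paragraph{Survival makes the gain large:} To a node $u$ of height $l<s$ with parent $v$, assign the score
\[
\Gamma_u=\begin{cases}
2w_l&\text{if $v$ is exceptional or $\fhat$ is not high on $u$},\\
\min\big\{2w_l,\ \log_+\big(\pi_v(\fhat)/\pi_u(\fhat)\big)\big\}&\text{otherwise}.
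\end{cases}
\]
The scores of two siblings always sum to at least $2w_l$. This is clear if either falls under the first case. Otherwise $\fhat$ is high on both and $v$ is not exceptional. The two logarithms then sum to more than $2w_l$, so their positive parts, truncated at $2w_l$, sum to at least $2w_l$.

Given the data and the earlier steps of the path, $\Gamma_{v_l}$ therefore lies in $[0,2w_l]$ and has mean at least $w_l$. Since $w_l\le\bbar$, the Azuma--Hoeffding inequality shows that with probability at least $1-\epsilon^2$,
\begin{equation}\label{eq:score}
\sum_{l=0}^{s-1}\Gamma_{v_l}\ge W-2\bbar\sqrt{s\log(1/\epsilon)}.
\end{equation}
Let $R=\sum_{l=0}^{s-1}2w_l\ind{v_{l+1}\text{ is exceptional}}$. By~\eqref{eq:exceptional} we have $\EE R\le2\epsilon^3W$, so $R\le\epsilon W$ with probability at least $1-2\epsilon^2$. On a surviving path, $\sum_l\Gamma_{v_l}\le G+R$.

\paragraph{Conclusion:} Combining these bounds with~\eqref{eq:gain-upper}, we see that outside an event of probability $4\epsilon^2$, survival implies
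\[
(1-\epsilon)W-2\bbar\sqrt{s\log(1/\epsilon)}\le\log(2^{s+1}N/\epsilon^2).
\]
Since $W\ge\sum_{l<s}b_l-s\log(16/\epsilon^4)$, this contradicts the second condition in~\eqref{eq:conditions} when $C$ is large enough. So $\PP(\text{survival})\le4\epsilon^2$. By~\eqref{eq:survival}, we obtain $\PP(D_{\mathrm{root}}(\fhat)>\epsilon)\le8\epsilon$, and hence $\EE\max_fD_{\mathrm{root}}(f)\le9\epsilon$.

It remains to pass from $T=T_{j_0+s}$ to the whole sample. For every $f$,
\[
\Big|P_nf-\frac1n\sum_{r=1}^n\frac1{|T|}\sum_{t\in T}f(Z_{t+r})\Big|\le\frac{\max T}{n}.
\]
Stationarity and the convexity of the maximum give $\EE\max_f(P_nf-Pf)\le9\epsilon+(\max T)/n$. Finally, $j_0+s\le s2^{j_0}$ and $2^{j_0}\le16\bbar/\epsilon^2$, so $\max T\le2^{s+7}s\,\bbar^{\,2}/\epsilon^4$. This is at most $\epsilon n$ by the first condition in~\eqref{eq:conditions}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
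It suffices to prove part (a) with an extra factor $e^6$ on its first term. Indeed, replacing $b$ by $b+6$ removes this factor, preserves the growth condition, and changes only the constant $C$ in part (b).

\paragraph{Random intervals:} Choose $c_0\ge2$ with $c_0e^{-c_0}\kappa/\eta\le(\log2)/\pi$, and define
\[
B(u)=(1+\eta)b(u)\ind{u\ge L}+c_0,\qquad
\psi(r)=\frac1{\log2}\int_1^r\frac{B(4u)}u\,du,\qquad
Q(r)=\frac16e^{-2b(L)-\psi(r)}.
\]
For each interval of $r\ge1$ consecutive integers, independently place a Poisson number of copies of it, with mean $q(r)=Q(r)-Q(r+1)$. Let $c_t\in\{0,1\}$ indicate that time $t$ is covered by a placed interval. This process is stationary. The expected number of intervals covering a given time is $\sum_{r\ge1}Q(r)$, and $\psi(r)\ge2\log r$. Hence
\begin{equation}\label{eq:delta}
\delta:=\PP(c_0=1)\le e^{-2b(L)}/3.
\end{equation}
Given $(c_t)$, draw independent signs $\zeta_t$ with mean $\lambda$ if $c_t=1$, and with mean $\lambda_0=-\lambda\delta/(1-\delta)$ if $c_t=0$. Unconditionally, each $\zeta_t$ is a fair sign.

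\paragraph{The processes:} Fix $k^\star\in[N]$. For $k\ne k^\star$, let $(c_t(k),\zeta_t(k))_t$ be a copy of the process above. For the target coordinate, set $c_t(k^\star)\equiv1$ and let $\zeta_t(k^\star)$ be i.i.d.\ signs with mean $\lambda$. Let $Y'_t$ be i.i.d.\ fair signs, and let $S_t$ be i.i.d.\ Bernoulli$(p)$ variables. All these processes are independent. Put
\[
X'_t(k)=Y'_t\,\zeta_t(k),\qquad Z'_t=(X'_t,Y'_t).
\]
Call $t$ an \emph{arrival} if $S_t=1$. The observation $Z_t$ equals $Z'_{t'}$, where $t'$ is the latest arrival in $(t-\tau,t]$. If there is no such arrival, $Z_t$ is the all-ones vector with label $+1$, which every member of $\cH$ classifies correctly. This defines the stationary law $\PP_{k^\star}$. If $\lambda=1$, then $Y_t=X_t(k^\star)$, so the process is realizable.

The next lemma controls the dependence within one coordinate. We prove it in Section~\ref{sec:pf-rho}.

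\begin{lemma}\label{lem:rho}
Fix the set of arrivals, and let $\nu$ be the number of arrivals in $(-L,L]$. Let $\rho_S(m)$ be the maximal correlation between the signs $\zeta_t$ at arrivals $t\le0$ and those at arrivals $t\ge m$. Then
\[
\rho_S(m)\le e^{-b(m)}\ \text{ for }m\ge L,\qquad\text{and}\qquad\rho_S(1)\le4(1+3\lambda^2)^\nu e^{-b(L)}.
\]
\end{lemma}

\paragraph{Proof of part (a):} We use the tensorization of maximal correlation~\cite{CF63,Witsenhausen75}: if the $\sigma$-fields $\cA_k\vee\cB_k$ are independent across $k$, then $\rho(\bigvee_k\cA_k,\bigvee_k\cB_k)=\max_k\rho(\cA_k,\cB_k)$.

Let $\widetilde Z_t$ record $S_t$, together with $Z'_t$ if $S_t=1$, and let $\widetilde\alpha$ denote its mixing coefficient. Take events $E$ and $E'$ determined by $(\widetilde Z_t)_{t\le0}$ and $(\widetilde Z_t)_{t\ge m}$, respectively. The variables $\PP(E\mid S)$ and $\PP(E'\mid S)$ depend on disjoint parts of $S$, so they are independent. Given $S$, tensorization bounds the absolute covariance of the two indicators by $\rho_S(m)/4$, because the i.i.d.\ sequences $Y'$ and $\zeta(k^\star)$ contribute zero. Hence $\widetilde\alpha(m)\le\EE\rho_S(m)/4$. Moreover,
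\[
\EE(1+3\lambda^2)^\nu=(1+3p\lambda^2)^{2L}\le e^6.
\]
Since $\widetilde\alpha$ is nonincreasing, Lemma~\ref{lem:rho} gives $\widetilde\alpha(m)\le e^6e^{-b(\max\{m,L\})}$ for all $m$.

The observation $Z_t$ is a function of $\widetilde Z_{t-\tau+1},\ldots,\widetilde Z_t$. For $m\ge\tau$, this implies $\alpha(m)\le\widetilde\alpha(m-\tau+1)$. For $m<\tau$, an event determined by $(Z_t)_{t\ge m}$ agrees with an event determined by $(\widetilde Z_t)_{t\ge1}$ unless there is an arrival in $(m-\tau,0]$. Hence $\alpha(m)\le\widetilde\alpha(1)+p(\tau-m)$. This proves part (a).

\paragraph{Proof of part (b):} Draw $k^\star$ uniformly from $[N]$. The sample is a function of $S$ and of $Z'_t$ for $t$ in the window $\{2-\tau,\ldots,n\}$, whose length is at most $2n$. Reveal these variables to the learner, together with the set
\[
V=\{k:\ c_t(k)=1\text{ throughout the window}\}.
\]
The set $V$ contains $k^\star$, and it contains each other index independently with the same probability $z$. Given $V$, the signs of every coordinate in $V$ are i.i.d.\ with mean $\lambda$ on the window. The likelihood of the revealed variables is thus the same for all $k^\star\in V$, so the posterior of $k^\star$ is uniform on $V$.

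The vector $X'_0$ is uniform on $\{\pm1\}^N$ and independent of $\zeta_0(k^\star)$, so $\EE[Y'_0\mid X'_0]=\lambda X'_0(k^\star)$. For a fixed classifier $h$, let $a_k(h)=\EE[h(X'_0)X'_0(k)]$. Its error on $Z'_0$ is $(1-\lambda a_{k^\star}(h))/2$. An arrival occurs in $(-\tau,0]$ with probability $\omega$, and therefore
\[
\exc(h)\ge\frac{\omega\lambda}2\big(1-a_{k^\star}(h)\big).
\]
Bessel's inequality gives $\sum_ka_k(h)^2\le1$, so at most $x^{-2}$ indices have $a_k(h)\ge x$. Since $|V|-1$ is Binomial$(N-1,z)$, the left side in part (b) is at most
\[
x^{-2}\,\EE\frac1{|V|}\le\frac1{x^2Nz}.
\]
The window is covered if an interval of length at least $2n$ starts at its first point. Thus $z\ge1-e^{-Q(2n)}\ge Q(2n)/2$. Splitting the integral that defines $\psi$ into dyadic pieces gives
\[
\psi(2n)\le\sum_{j\ge0:\;2^j<2n}B(2^{j+3})\le(1+\eta)\sum_{j:\;L\le2^j\le16n}b(2^j)+2c_0\log_2(2n).
\]
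Substituting this into the definition of $Q$ proves part (b). \qed

\subsubsection{Proof of Lemma~\ref{lem:rho}}\label{sec:pf-rho}
Fix $m\ge1$. For $i,j\ge1$, let $A_i$ count the placed intervals that contain $0$ and start at $1-i$. Let $A'_j$ count those that contain $m$ and end at $m+j-1$. Then $\EE A_i=Q(i)$ and $\EE A'_j=Q(j)$. The intervals counted by both $A_i$ and $A'_j$ have length $r=i+j+m-1$. We are in the setting of Lemma~\ref{lem:poisson}, with
\[
K_{ij}=\frac{q(r)}{\sqrt{Q(i)Q(j)}}.
\]

\paragraph{Bounding the matrix:} We first claim that
\begin{equation}\label{eq:psi}
\psi(r)-\tfrac12\big(\psi(i)+\psi(j)\big)\ge B(r).
\end{equation}
Note that $B(4u)\ge B(r)$ for $u\ge r/4$. If $\min\{i,j\}\le r/4$, then $\psi(r)-\psi(\min\{i,j\})\ge2B(r)$, which implies the claim. Otherwise the left side is at least $\frac12B(r)\log_2(r^2/(ij))$, and $ij\le r^2/4$. This proves~\eqref{eq:psi}.

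Next, we have
\[
\frac{q(r)}{Q(r)}\le\psi(r+1)-\psi(r)\le\frac{B(8r)}{r\log2}
\qquad\text{and}\qquad
B(8r)\le c_0\kappa(1+b(r))\le\frac{c_0\kappa}{\eta}e^{\eta b(r)}.
\]
Together with~\eqref{eq:psi} and the choice of $c_0$, these give
\begin{equation}\label{eq:kernel}
K_{ij}\le\frac{B(8r)e^{-B(r)}}{r\log2}\le\frac{e^{-b(r)}}{\pi(i+j)}\qquad\text{whenever }r\ge L.
\end{equation}
Hilbert's inequality~\cite{HLP52} states that the matrix $(1/(i+j))_{i,j\ge1}$ has operator norm at most $\pi$. Thus $\|K\|\le e^{-b(m)}$ if $m\ge L$. For any $m$, the submatrix with $i,j>L$ has norm at most $e^{-b(L)}$.

\paragraph{Long lags:} Let $I$ be the largest $i$ with $A_i>0$ and $J$ the largest $j$ with $A'_j>0$, with value $0$ if there is none. The signs at times $t\le0$ are determined by $I$, the intervals ending before $0$, and the independent randomness used to draw those signs. Likewise, the signs at times $t\ge m$ are determined by $J$, the intervals starting after $m$, and their own randomness. The two additional collections of variables are independent of each other and of $(I,J)$.

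Let $F$ and $G$ be functions of the signs at arrivals $t\le0$ and $t\ge m$, respectively, with mean zero and variance one. Put $\phi(i)=\EE[F\mid I=i]$ and $\chi(j)=\EE[G\mid J=j]$. Then
\[
\cov(F,G)=\cov\big(\phi(I),\chi(J)\big),\qquad\EE\phi(I)^2\le1,\qquad\EE\chi(J)^2\le1.
\]
For $m\ge L$, Lemma~\ref{lem:poisson} bounds this covariance by $e^{-b(m)}$, which is the first assertion.

\paragraph{Lag one:} Take $m=1$ and put $M=(1+3\lambda^2)^\nu$. Fix $1\le i\le L$, and condition on the intervals ending before $0$. The laws of the past signs at arrivals, given $I=i$ and given $I=0$, are product measures. They differ in at most $\nu$ factors, where the means are $\lambda$ and $\lambda_0$, respectively. By~\eqref{eq:delta} we have $|\lambda_0|\le\lambda/2$. Under the second law, the likelihood ratio of each such factor has second moment
\[
1+\frac{(\lambda-\lambda_0)^2}{1-\lambda_0^2}\le1+3\lambda^2.
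\]
Since $\PP(I>0)=\delta\le1/3$, the Cauchy--Schwarz inequality gives $\phi(i)^2\le M\,\EE[F^2\mid I=0]\le2M$. Also $(1-\delta)|\phi(0)|=|\EE[\phi(I)\ind{I>0}]|\le\sqrt\delta$, so $\phi(0)^2\le4\delta$.

Write $\phi(I)=\phi_1+\phi_2$, where $\phi_1=\phi(I)\ind{I\le L}$, and split $\chi(J)=\chi_1+\chi_2$ in the same way. We have shown that $\EE\phi_1^2\le6M\delta$, and symmetrically $\EE\chi_1^2\le6M\delta$. The variables $\phi_2$ and $\chi_2$ are functions of $(A_i)_{i>L}$ and $(A'_j)_{j>L}$, and their second moments are at most one. Applying Lemma~\ref{lem:poisson} to these indices only gives $\cov(\phi_2,\chi_2)\le e^{-b(L)}$. Therefore
\[
\cov(F,G)=\cov(\phi_1,\chi(J))+\cov(\phi_2,\chi_1)+\cov(\phi_2,\chi_2)
\le2\sqrt{6M\delta}+e^{-b(L)}\le4Me^{-b(L)},
\]
where the last step uses~\eqref{eq:delta} and $M\ge1$. \qed

\section{Discussion}
We have determined how large a finite class can be learned from a slowly $\alpha$-mixing sample, including the leading constant in the logarithm of its size. For polynomial mixing we have also determined the exponent of the minimax error.

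Several finer questions remain. We have not found the width of the critical window, the factors hidden in $n^{o(1)}$, or the optimal dependence on a vanishing failure probability. We do not know whether empirical risk minimization attains the agnostic exponent, or whether some learner attains it without knowing $\gamma$. For rates that are not slow, such as stretched exponential ones, we do not claim a sharp constant. Finally, the temporal dependence in our hard processes varies with the target. It would be interesting to know whether the threshold moves when the learner knows the full law of the feature process.

\appendix
\section{Auxiliary lemmas}

The three facts below are known in closely related forms. We include their proofs for completeness.

\subsection{Lemmas on strong mixing}

The first is the covariance inequality of~\cite{DP82}, up to the constant.

\begin{lemma}\label{lem:vector}
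Let $U$ and $V$ take values in the unit ball of a Euclidean space and be $\cA$- and $\cB$-measurable, respectively. Then $|\EE\langle U,V\rangle-\langle\EE U,\EE V\rangle|\le8\alpha(\cA,\cB)$.
\end{lemma}
\begin{proof}
By approximation, assume that $U=u_i$ on $A_i$ and $V=v_j$ on $B_j$, for finite partitions $\{A_i\}\subseteq\cA$ and $\{B_j\}\subseteq\cB$. The quantity of interest is $|\sum_{i,j}c_{ij}\langle u_i,v_j\rangle|$, where $c_{ij}=\PP(A_i\cap B_j)-\PP(A_i)\PP(B_j)$. Grothendieck's inequality, whose constant is less than $2$~\cite{Krivine79}, bounds it by twice the maximum of $\sum_{i,j}c_{ij}x_iy_j$ over signs $x_i,y_j$. Each such sum is the covariance of two $\{\pm1\}$-valued variables, so it is at most $4\alpha(\cA,\cB)$.
\end{proof}

The second compares a mixing average with an independent one; see~\cite{Rio17} for coupling results of this type.

\begin{lemma}\label{lem:replace}
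Let $U_1,\ldots,U_q$ take values in $[0,1]$, with $\alpha(\sigma(U_1,\ldots,U_{k-1}),\sigma(U_k))\le a$ for each $k$. Let $U_1^*,\ldots,U_q^*$ be independent with the same marginals. For every $1$-Lipschitz $\phi$,
\[
\Big|\EE\phi\Big(\frac1q\sum_kU_k\Big)-\EE\phi\Big(\frac1q\sum_kU^*_k\Big)\Big|\le2a.
\]
\end{lemma}
\begin{proof}
Take the starred variables to be independent of the original ones, and put $R_k=\sum_{i<k}U_i+\sum_{i>k}U_i^*$. Integrating the derivative of $\phi$ gives
\[
\EE\phi\Big(\frac{R_k+U_k}q\Big)-\EE\phi\Big(\frac{R_k+U^*_k}q\Big)
=\frac1q\int_0^1\cov\Big(\phi'\Big(\frac{R_k+t}q\Big),\ind{U_k>t}\Big)\,dt.
\]
Since $|\phi'|\le1$, conditioning on the starred variables shows that each covariance is at most $2a$ in absolute value. The left sides telescope when summed over $k$.
\end{proof}

\subsection{A lemma on Poisson variables}

The last fact is an instance of the Fock space representation of Poisson functionals~\cite{LP11}.

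\begin{lemma}\label{lem:poisson}
Let $\xi_{ij}$, $\xi_i$ and $\xi'_j$ be countably many independent Poisson variables. Suppose that $A_i=\xi_i+\sum_j\xi_{ij}$ and $A'_j=\xi'_j+\sum_i\xi_{ij}$ have finite positive means $a_i$ and $a'_j$. Then the maximal correlation between $(A_i)_i$ and $(A'_j)_j$ is at most the operator norm of the matrix $K_{ij}=\EE\xi_{ij}/\sqrt{a_ia'_j}$.
\end{lemma}
\begin{proof}
We may assume that $\|K\|\le1$. For a finitely supported real sequence $x$, let
\[
e(x)=\prod_i\big(1+x_i/\sqrt{a_i}\big)^{A_i}\exp(-x_i\sqrt{a_i}),
\]
and define $e'(y)$ in the same way from $(A'_j)$. The Poisson generating function gives $\EE e(x)=\EE e'(y)=1$ and
\[
\EE[e(x)e(\tilde x)]=\exp\langle x,\tilde x\rangle,\qquad
\EE[e'(y)e'(\tilde y)]=\exp\langle y,\tilde y\rangle,\qquad
\EE[e(x)e'(y)]=\exp\langle x,Ky\rangle.
\]
For a finite linear combination $F=\sum_kc_ke(x_k)$, put $F_d=\sum_kc_kx_k^{\otimes d}/\sqrt{d!}$. Define $G_d$ similarly for a combination $G$ of the variables $e'(y)$. Expanding the exponentials yields
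\[
\var F=\sum_{d\ge1}\|F_d\|^2,\qquad\var G=\sum_{d\ge1}\|G_d\|^2,\qquad\cov(F,G)=\sum_{d\ge1}\langle F_d,K^{\otimes d}G_d\rangle.
\]
Since $\|K^{\otimes d}\|=\|K\|^d\le\|K\|$, we obtain $\cov(F,G)\le\|K\|\sqrt{\var F\var G}$.

These combinations are dense in the respective $L^2$ spaces. Indeed, functions of finitely many $A_i$ are dense. If such a function is orthogonal to all $e(x)$ involving those coordinates, then its product with the probability mass function has a generating function that vanishes identically, so it is zero. The same argument applies to $(A'_j)$.
\end{proof}

\end{document}
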